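\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\def\Pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathcal{R}}

\begin{document}

\title{A Short Proof of the Throughput Formula for Rateless Codes over Broadcast Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the formula of Yang and Shroff for the limiting throughput of a rateless code with block size $K$, broadcast to $n$ receivers over i.i.d.\ ergodic Markov erasure channels, when $K/\log n\to c\in[0,\infty]$. The proof bounds the throughput directly at finite $n$. It needs neither the G\"artner--Ellis theorem nor an exchange of limit and integral. It covers every channel when $K\to\infty$, and hence every $c>0$. It covers every $K$ when erasure bursts can be arbitrarily long. We show that the formula can be false when both conditions fail, and we find the true limit for fixed $K$. The same argument gives a throughput lower bound for all $n\ge2$ and all $K$, which Yang and Shroff obtained for Gilbert--Elliott channels and which we extend to any finite channel memory.
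\end{abstract}

\section{Introduction}

This paper concerns a transmitter that broadcasts blocks of $K$ packets to $n$ receivers with a rateless code. A receiver decodes once it has collected $K$ coded packets, and the next block starts once all receivers have decoded. The erasures of different receivers are independent, but each channel remembers its last $l$ slots. The slowest receiver sets the pace, so $K$ has to grow with $n$ if the throughput is to be sustained.

Yang and Shroff \cite{YS} determined this tradeoff. Their main theorem states that if $K/\log n\to c$, then the throughput tends to a number $\R(c)$, given explicitly by the rate function of one channel. Our purpose is to prove this theorem more simply.

We bound the throughput from each side at finite $n$. For the lower bound, we stop an exponential martingale when a receiver decodes. The receiver then holds exactly $K$ packets, so Jensen's inequality immediately bounds the mean duration of a block. For the upper bound, we count short blocks. A block can be short only if it starts at a time when no receiver is about to be slow, and the frequency of such times can be computed from one stationary channel. Neither bound requires the law of the channel states at the start of a block.

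\subsection{Related Work}

The closest work is \cite{YS}. Its proof takes the tail of one receiver's decoding time from the G\"artner--Ellis theorem \cite[Th.~3.1.2]{DZ} and derives a zero-one law for the slowest receiver. It then upgrades this to convergence in measure, integrates by Vitali's theorem, and averages over initial states. The last two steps call for further estimates, because the domain of integration is unbounded and the number of initial states grows with $n$. None of these steps occurs below, and we use no lemma of \cite{YS}.

Swapna, Eryilmaz and Shroff \cite{SES} found the $\log n$ threshold for $l=1$, without the exact limit. They already bound the expected maximum of decoding times by Jensen's inequality and a sum of exponential moments, and we use the same device. Bounds for memoryless channels appear in \cite{CSE} and \cite{XW}; the latter does not treat $K$ growing with $n$.

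Our other tools are also classical. The martingale is the one behind Wald's identity for Markov chains \cite{Bellman}, built from Miller's tilted matrix \cite{Miller}; see \cite[Lemma~1]{Moulos}. Moulos and Anantharam \cite{MA} bound the ratios of its eigenvector entries uniformly, under conditions on the zero pattern of the chain. A cruder bound that needs no such conditions suffices here. Lemma~\ref{slow} is the one-sided part of the large deviation lower bound that the problem needs. Its idea, to choose a tilt and discard both tails, is that of Plachky and Steinebach \cite{PS} and of G\"artner and Ellis (see \cite{DZ}). We prove it in full from one pointwise inequality.

\subsection{Key Contributions}

\begin{itemize}
\item We prove the throughput formula by one argument for all $c\in[0,\infty]$, assuming that $K\to\infty$ or that $\R(c)=0$. The only outside results used are the Perron--Frobenius theorem and optional stopping. (Theorem~\ref{main})
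\item The formula is stated in \cite{YS} without this assumption. We show that it can fail in the excluded case, and we give the correct limit for every fixed $K$. (Proposition~\ref{fixed})
\item As a by-product, for $n\ge2$ we recover the finite-size throughput bound of \cite[Th.~3]{YS} and give a version for every $l$. (Theorem~\ref{finite})
\end{itemize}

Section~\ref{model} fixes the model. Section~\ref{asym} states the asymptotic results, and Section~\ref{fin} the finite-size bound. The proofs are collected in Section~\ref{proofs}; that of the main theorem is entirely contained in Section~\ref{pmain}. Section~\ref{concl} concludes.

\section{System Model}\label{model}

We use the model of \cite{YS}. In each slot, a receiver either gets the transmitted packet (outcome $1$) or loses it (outcome $0$). Its last $l$ outcomes, listed oldest first, form a Markov chain $Y_t$ on $\{0,1\}^l$. The transition matrix $\Pi=[\pi(x,y)]$ is irreducible and aperiodic. The $n$ receivers have independent chains with this same matrix.

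Let $f(y)$ be the latest outcome in state $y$, and let $\gamma$ be the stationary probability of a success. A memoryless channel with $0<\gamma<1$ is the case $l=1$ in which both rows of $\Pi$ equal $(1-\gamma,\gamma)$.

\begin{definition}[Transmission time]
A receiver collects $S_t=f(Y_1)+\dots+f(Y_t)$ packets in $t$ slots. Let $T_i$ be the first $t$ at which receiver $i$ has $S_t=K$. The transmission time of a block is $T=\max_{1\le i\le n}T_i$.
\end{definition}

\begin{definition}[Throughput]
Blocks are sent back to back, and $N(m)$ of them are completed in the first $m$ slots. As in \cite[Def.~4]{YS}, the throughput is
\begin{align}\label{eta}
\eta(n,K)=\lim_{m\to\infty}\frac{K\,\E[N(m)]}{m}=\frac{K}{\E[T]},
\end{align}
where the initial states in $\E[T]$ have their steady-state law at block boundaries.\footnote{The limit is taken almost surely in \cite{YS}. This is the same number, since $KN(m)/m\le1$.}
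\end{definition}

Since $KN(m)\le S_m$ for any one receiver, we always have $\eta(n,K)\le\gamma$.

\section{Asymptotic Throughput}\label{asym}

For real $\theta$, let $\rho(\Pi_\theta)$ be the spectral radius of the matrix $\Pi_\theta=[\pi(x,y)e^{\theta f(y)}]$.\footnote{For a memoryless channel it equals $1-\gamma+\gamma e^\theta$. The value $\gamma e^\theta$ in \cite{YS} is a misprint, as the rate function in Corollary~1.2 there shows.} For $0\le\beta<\gamma$ and $r\in[0,\infty]$, define
\begin{align*}
\Lambda(\beta)&=\sup_\theta\{\theta\beta-\log\rho(\Pi_\theta)\},\\
\R(r)&=\sup\left\{\beta\in[0,\gamma)\;\middle|\;r\ge\frac{\beta}{\Lambda(\beta)}\right\}.
\end{align*}
We will see that $\Lambda(\beta)>0$. It may be infinite, and we put $\beta/\infty=0$.

\begin{theorem}\label{main}
Let $K=K(n)$ satisfy $K/\log n\to c\in[0,\infty]$. Then $\limsup_{n\to\infty}\eta(n,K)\le\R(c)$. If $K\to\infty$ or $\R(c)=0$, then
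\begin{align}\label{formula}
\lim_{n\to\infty}\eta(n,K)=\R(c).
\end{align}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{pmain}.
\end{IEEEproof}

Write $\mathbf0$ for the state consisting of $l$ erasures. Erasure bursts can be arbitrarily long exactly when $\pi(\mathbf0,\mathbf0)>0$.

\begin{corollary}
Formula \eqref{formula} holds for every channel if $c>0$, and for every $c$ if $\pi(\mathbf0,\mathbf0)>0$.
\end{corollary}
\begin{IEEEproof}
If $c>0$, then $K\to\infty$. If $\pi(\mathbf0,\mathbf0)>0$, then the bound $\rho(\Pi_\theta)\ge\pi(\mathbf0,\mathbf0)$ and \eqref{rate} below make $\Lambda$ finite on $[0,\gamma)$. Hence $\R(0)=0$.
\end{IEEEproof}

The only case excluded from \eqref{formula} is that $K$ does not tend to infinity and $\R(0)>0$. The paper \cite{YS} tacitly excludes it too, since its Corollary~1.1 takes $\R(0)=0$ for granted. The next result shows that the formula can fail there, and gives its replacement for fixed $K$.

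\begin{proposition}\label{fixed}
Fix $K$. Let $L$ be the least $t$ such that $\Pr[S_t<K]=0$ for a stationary channel, with $L=\infty$ if there is none. Then $\lim_{n\to\infty}\eta(n,K)=K/L$. For a certain channel with $l=2$ and for $K=1$, this limit is $1/3$, whereas $\R(0)\ge1/2$.
\end{proposition}
\begin{IEEEproof}
See Section~\ref{pfixed}.
\end{IEEEproof}

\section{Throughput Lower Bound for Finite $K$ and $n$}\label{fin}

The lower half of the proof of Theorem~\ref{main} is not asymptotic, so it also gives a guarantee for a system of given size. For the Gilbert--Elliott channel ($l=1$), write $p_{01}=\pi(0,1)$ and $p_{10}=\pi(1,0)$.

\begin{theorem}\label{finite}
Let $n\ge2$ and $K\ge1$.
\begin{enumerate}
\item For any $l$, if all entries of $\Pi^A$ are at least $e^{-B}$, then
\begin{align*}
\eta(n,K)\ge\frac{K}{K+A}\,\R\left(\frac{K+A}{\log n+B}\right).
\end{align*}
\item For $l=1$, if the integer $A\ge0$ satisfies $p_{01}+(A+1)p_{10}\ge1$, then
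\begin{align*}
\eta(n,K)>\frac{K}{K+A}\,\R\left(\frac{K+A}{\log n}\right).
\end{align*}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{pfinite}.
\end{IEEEproof}

The bound of \cite[Th.~3]{YS} is part 2 with $A=K_0$, the least integer satisfying $p_{01}+\sum_{d=0}^{K_0}(1-p_{10})^dp_{10}\ge1$. This choice is allowed because each term of the sum is at most $p_{10}$.

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem~\ref{main}}\label{pmain}

For real $s$, put $\psi(s)=-\log\rho(\Pi_{-s})$. By the Perron--Frobenius theorem \cite[Th.~8.4.4]{HJ}, the spectral radius of an irreducible nonnegative matrix is a positive, algebraically simple eigenvalue with a positive right eigenvector. Let $v$ be such an eigenvector of $\Pi_{-s}$. Since the eigenvalue is simple, $\psi$ is continuously differentiable.

The eigenvector equation says that
\begin{align*}
M_t=e^{t\psi(s)-sS_t}\,v(Y_t)
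\end{align*}
is a martingale. Unless an initial state is specified, statements about $S_t$ refer to one stationary channel. As $\E[M_t]$ is constant and $v$ takes finitely many positive values, for each fixed $s$ we have
\begin{align}\label{mgf}
\E[e^{-sS_t}]=\Theta(e^{-t\psi(s)})\quad\text{as }t\to\infty.
\end{align}
Jensen's inequality gives $\E[e^{-sS_t}]\ge e^{-s\gamma t}$, so $\psi(s)\le\gamma s$ for all real $s$. Equality holds at $s=0$, so $\psi'(0)=\gamma$. For $0\le\beta<\gamma$, the function $\psi(s)-\beta s$ is therefore negative for $s<0$ and positive for small $s>0$. Thus
\begin{align}\label{rate}
\Lambda(\beta)=\sup_{s\ge0}\{\psi(s)-\beta s\}>0.
\end{align}

We need one lemma for each direction.

\begin{lemma}\label{fast}
Choose $A$ and $B$ so that all entries of $\Pi^A$ are at least $e^{-B}$, as is possible for an irreducible aperiodic chain. For $n\ge2$, $0<\beta<\gamma$ and any law of the initial states,
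\begin{align}\label{maxbound}
\E[T]\le\max\left\{\frac{K+A}{\beta},\ \frac{\log n+B}{\Lambda(\beta)}\right\}.
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $s\ge0$. Then $\rho(\Pi_{-s})\le1$, so for all states $x,y$,
\begin{align}\label{ratio}
v(y)\ge(\Pi_{-s}^Av)(y)\ge e^{-sA-B}v(x).
\end{align}
Optional stopping gives $\E[M_{T_i}]\le M_0$ from any initial state, because $M_t\ge0$ and $T_i$ is almost surely finite. At time $T_i$ we have $S_{T_i}=K$, so \eqref{ratio} yields $\E[e^{\psi(s)T_i}]\le e^{s(K+A)+B}$. Bounding a maximum by a sum,
\begin{align}\label{moment}
\E[e^{\psi(s)T}]\le n\,e^{s(K+A)+B}.
\end{align}
In particular $\E[T]$ is finite, and by Jensen's inequality,
\begin{align}\label{linear}
\psi(s)\,\E[T]\le s(K+A)+\log n+B.
\end{align}
If $K+A\le\beta\,\E[T]$, this gives $(\psi(s)-\beta s)\E[T]\le\log n+B$ for all $s\ge0$. Then $\Lambda(\beta)\E[T]\le\log n+B$ by \eqref{rate}.
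\end{IEEEproof}

\begin{lemma}\label{slow}
If $0<\beta<b<\gamma$ and $\Lambda(\beta)<\infty$, there is a constant $a>0$ such that
\begin{align*}
\Pr[S_t<bt]\ge a\,e^{-t\Lambda(\beta)}\quad\text{for all }t\ge1.
\end{align*}
\end{lemma}
\begin{IEEEproof}
We have $\psi'(0)>b$. We cannot have $\psi'\ge b$ on all of $[0,\infty)$, since \eqref{rate} is finite. By continuity, $\beta<\psi'<b$ on some interval $[s-h,s+h]$ with $0<h<s$. Put $W=e^{t\psi(s)-sS_t}$. Then
\begin{align*}
W\le e^{t\Lambda(\beta)}\mathbf1\{S_t<bt\}+We^{h(\beta t-S_t)}+We^{h(S_t-bt)}.
\end{align*}
Indeed, the second term is at least $W$ if $S_t\le\beta t$, the third if $S_t\ge bt$, and the first, by \eqref{rate}, in between.

Take expectations and use \eqref{mgf}. The left side stays bounded away from zero. The last two terms have orders
\begin{align*}
e^{t[\psi(s)-\psi(s+h)+h\beta]}\quad\text{and}\quad e^{t[\psi(s)-\psi(s-h)-hb]},
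\end{align*}
and both tend to zero because $\beta<\psi'<b$. This proves the claim for large $t$.

For the finitely many other $t$ we can lower $a$, provided that the probability is positive. It is, since stationarity gives $j\,\Pr[S_t<bt]\ge\Pr[S_{jt}<bjt]>0$ for large $j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
\emph{Upper bound.} For an integer $t\ge1$, put $p=\Pr[S_t<K]$. Call a time $u$ good if every receiver gets at least $K$ packets in slots $u+1,\dots,u+t$. By independence, the probability that $u$ is good tends to $(1-p)^n$ as $u\to\infty$. A block of length at most $t$ must start at a good time, and at most $m/(t+1)$ longer blocks fit into $m$ slots. So \eqref{eta} gives, for all $n$, $K$ and $t$,
\begin{align}\label{count}
\eta(n,K)\le\frac{K}{t+1}+Ke^{-np}.
\end{align}

If $\R(c)=\gamma$, we are done because $\eta\le\gamma$. Otherwise take $\R(c)<\beta<b<\gamma$. By the definition of $\R$, both $c$ and $\Lambda(\beta)$ are finite, and $c\Lambda(\beta)<\beta$. Choose $t=\lfloor K/b\rfloor\ge1$. Since $bt\le K$ and $t\le K/\beta$, Lemma~\ref{slow} gives
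\begin{align*}
np\ge a\,n\,e^{-K\Lambda(\beta)/\beta}=n^{1-c\Lambda(\beta)/\beta+o(1)}.
\end{align*}
This is a positive power of $n$, while $K=O(\log n)$. Hence \eqref{count} gives $\eta(n,K)\le b+o(1)$. Now let $b\downarrow\R(c)$.

\emph{Lower bound.} There is nothing to prove if $\R(c)=0$, so assume $K\to\infty$. Take any $\beta\in(0,\gamma)$ with $c\ge\beta/\Lambda(\beta)$. After division by $K$, both terms in \eqref{maxbound} have limits at most $1/\beta$. Hence $\liminf\eta(n,K)\ge\beta$, and the supremum over these $\beta$ is $\R(c)$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{fixed}}\label{pfixed}

The stationary law gives every state positive mass. So $T\le L$ almost surely from any initial states, and $\eta(n,K)\ge K/L$. For each $t<L$ we have $p>0$ in \eqref{count}, so $\limsup\eta(n,K)\le K/(t+1)$. Take $t=L-1$, or let $t\to\infty$ if $L=\infty$.

For the example, let the transitions $10\to00$, $00\to01$ and $01\to11$ have probability one. Let state $11$ move to $11$ or $10$ with probability $1/2$ each. This chain is irreducible and aperiodic, with $\gamma=3/5$. Erasures come in runs of exactly two, so $L=3$ for $K=1$.

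Successes come in runs of at least two, so any four consecutive slots contain at least two successes. Thus $S_t\ge t/2-2$, and \eqref{mgf} gives $\psi(s)\ge s/2$ for $s\ge0$. Therefore $\Lambda(\beta)=\infty$ for $\beta<1/2$, and $\R(0)\ge1/2$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{finite}}\label{pfinite}

\emph{Part 1.} If $(K+A)/(\log n+B)\ge\beta/\Lambda(\beta)$, the maximum in \eqref{maxbound} equals its first term. Then $\eta(n,K)\ge\beta K/(K+A)$, and we take the supremum over $\beta$.

\emph{Part 2.} Lemma~\ref{fast} uses \eqref{ratio} only when $y$ is a success state. To run its proof with $B=0$, it therefore suffices to show $w\le z^{-A}$, where $w=v(0)/v(1)$ and $z=e^{-s}\le1$. Eliminating the eigenvalue from the two eigenvector equations gives
\begin{align*}
1-z=p_{01}(1-z/w)+p_{10}(w-z).
\end{align*}
The right side is strictly increasing in $w$. At $w=z^{-A}$ it is at least $(p_{01}+(A+1)p_{10})(1-z)\ge1-z$, because $z^{-A}-z=(1-z)\sum_{j=0}^Az^{-j}$. So $w\le z^{-A}$, and \eqref{moment} holds with $B=0$.

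To obtain a strict inequality, note that $T$ is not constant. If $p_{01}<1$, it is unbounded. If $p_{01}=1$, then $p_{10}<1$ by aperiodicity, so $T=K$ has positive probability. So does $T>K$, since the receiver that finished the previous block last starts in state $1$.

As $n\ge2$, we can choose $\lambda>0$ with $\E[e^{\lambda T}]\le n$. Put $\tau=\lambda^{-1}\log\E[e^{\lambda T}]$, so that $\tau>\E[T]$ by the strict form of Jensen's inequality. If $\psi(s)\le\lambda$, then $e^{\psi(s)\tau}\le n$. If $\psi(s)\ge\lambda$, then $e^{\psi(s)\tau}\le\E[e^{\psi(s)T}]$ by Jensen's inequality. In both cases \eqref{linear}, and hence \eqref{maxbound}, holds with $B=0$ and with $\tau$ in place of $\E[T]$. The argument of part 1 now gives
\begin{align*}
\eta(n,K)>\frac K\tau\ge\frac{K}{K+A}\,\R\left(\frac{K+A}{\log n}\right).\tag*{$\blacksquare$}
\end{align*}

\section{Conclusion}\label{concl}

The throughput formula of Yang and Shroff follows from two inequalities at finite $n$: the martingale bound \eqref{maxbound}, and the counting bound \eqref{count} combined with a one-sided tail estimate. They prove the formula whenever $K\to\infty$ or $\R(c)=0$. The first also gives a finite-size guarantee for any channel memory. The second identifies the limit for fixed $K$, where the formula can fail if erasure bursts have bounded length.

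\end{document}
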